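# Beyond Noisy Sums: Tight User Bounds for Rényi-Private Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many users are needed to complete an incoherent low-rank matrix under user-level joint Rényi differential privacy. With $m$ items, sampling rate $p$ and privacy parameter $\rho^2$, private alternating least squares (Chien et al., 2021) asks for about $\sqrt{m/p}/\rho$ users. We show that: i) this many are necessary for every algorithm that composes Gaussian and exponential mechanisms on sums over users, however many rounds it runs, and ii) the optimum over all private algorithms is $(\sqrt m+1/p)/\rho$, up to a logarithmic factor for fixed rank and incoherence. At $p=m^{-1/2}$ and constant $\rho$, the two thresholds are $m^{3/4}$ and $m^{1/2}$, and the second is needed even without privacy. The first result rests on an information inequality for adaptive mechanisms on dependent records. The second uses a mechanism that releases many stable statistics without paying for composition; it is not known to run in polynomial time.

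## 1 Introduction

Let $M\in\mathbb R^{n\times m}$ be a rank-$r$ matrix whose $i$-th row holds the ratings of user $i$, and suppose each entry is observed independently with probability $p$. In private matrix completion, each user must receive an estimate of her row, while the estimates given to everyone else reveal little about her ratings. This requirement is called joint differential privacy (Kearns et al., 2014).

Chien et al. (2021) introduced private alternating least squares (DPALS) for this problem. It is $(\alpha,\alpha\rho^2)$-jointly Rényi differentially private (RDP) at every order $\alpha$, and its analysis requires $n=\widetilde\Omega(\sqrt{m/p}/\rho)$ users. The reason is simple. Each user touches $mp$ items, so every item receives noise of size $\sqrt{mp}/\rho$, which its $np$ raters must outweigh. Without privacy, $\widetilde O(1/p)$ users suffice (Recht, 2011). Chien et al. conjecture that their error is tight in $m$ and $\epsilon n$, but prove no lower bound.

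DPALS accesses the data only through noisy sums over users. So do private SVD (McSherry & Mironov, 2009), private Frank–Wolfe (Jain et al., 2018), DP-SGD (Abadi et al., 2016) and the later weighted methods of Krichene et al. (2023). Posterior sampling (Liu et al., 2015) applies the exponential mechanism to a sum over users. We ask whether the threshold $\sqrt{m/p}$ comes from DPALS, from this shared design, or from Rényi privacy itself.

Existing techniques do not answer this. Under $(\epsilon,\delta)$-privacy alone, one can solve the problem exactly on disjoint groups of $\widetilde O(1/p)$ users and release the common answer after a stability test (Thakurta & Smith, 2013); Singhal & Steinke (2021) treat the case $p=1$. Fingerprinting lower bounds (Bun et al., 2014; Aliakbarpour et al., 2024) apply to $(\epsilon,\delta)$-privacy, so they cannot explain the threshold. Stability tests, however, are incompatible with RDP at all orders (Bun & Steinke, 2016). Averaging the groups with Gaussian noise instead takes $\sqrt m$ groups, or $\sqrt m/p$ users, which is worse than DPALS.

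We show that the threshold comes from the shared design. Our contributions are as follows.

**A lower bound for noisy sums.** Any adaptive composition of Gaussian and exponential mechanisms on sums needs $\Omega\big(r\sqrt{m\log(1/\zeta)/p}/\rho\big)$ users to reach relative error $\zeta$ (Section 3). The queries, their dimension and the number of rounds are unrestricted.

**An information inequality.** For such algorithms, and any joint law of the records $X_i$, the transcript $Y$ satisfies
$$I(X;Y)\le 2\rho\sum_i\sqrt{I(X_i;Y)}.$$
Bun & Steinke (2016) bound $I(X;Y)$ by $\rho^2n$ for independent records and by $\rho^2n^2$ in general. Our inequality gives $4\rho^2nd$ when the records are built from independent variables, each shared by at most $d$ users.

**The optimal number of users.** We give a one-round algorithm that needs $\widetilde O\big((\sqrt m+1/p)\sqrt{\log(1/\zeta)}/\rho\big)$ users, with no dependence on the condition number (Sections 4 and 5). We also prove a matching lower bound. The algorithm adds Gaussian noise to statistics that are not sums.

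*Table 1. Users for small constant error, rank, incoherence and condition number. Tildes hide powers of $\log(n+m)$.*

| Algorithm | Number of users |
|---|---|
| Non-private (Recht, 2011) | $\widetilde\Theta(1/p)$ |
| DPALS (Chien et al., 2021) | $\widetilde O(\sqrt{m/p}/\rho)$ |
| **Any sum protocol (Theorem 1)** | $\Omega(\sqrt{m/p}/\rho)$ |
| **Any private algorithm (Theorem 2)** | $\Omega((\sqrt m+1/p)/\rho)$ |
| **Algorithm 1 (Theorem 6)** | $\widetilde O((\sqrt m+1/p)/\rho)$ |

## 2 Background

### 2.1 Notation

For a matrix $A$, we write $A_i$ for row $i$, viewed as a column vector, and $A_T$ for the submatrix with rows in $T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbf I$ is the identity. For $\Omega\subseteq[n]\times[m]$, let $\Omega_i$ be the items rated by user $i$, let $\Omega^j$ be the raters of item $j$, and let $\mathbf 1_\Omega$ be the indicator matrix. Logarithms are natural, $\Lambda=\log(n+m)$, and $c,C$ are positive absolute constants.

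### 2.2 Matrix Completion

We work under the two assumptions of Chien et al.

**Assumption 1 (Incoherence).** $M$ has rank $r$, and its singular value decomposition $U\Sigma V^\top$ satisfies $\|U_i\|^2\le\mu^2r/n$ and $\|V_j\|^2\le\mu^2r/m$ for all $i,j$.

**Assumption 2 (Random observations).** Each pair $(i,j)$ lies in $\Omega$ independently with probability $p$.

A *record* is a set of items with a real rating for each. A *data set* is an $n$-tuple of arbitrary records, and $\mathrm{dist}(D,D')$ counts the users whose records differ. The pair $(M,\Omega)$ generates the data set $D(M,\Omega)$. The parameters $n,m,p,r,\mu$ are public.

An algorithm gives each user a row $\widehat M_i$. It is *$\zeta$-accurate* on a class if, for every $M$ in the class, $\|\widehat M-M\|_F\le\zeta\|M\|_F$ with probability at least $2/3$ over $\Omega$ and the algorithm's coins.

### 2.3 Joint Differential Privacy

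**Definition 3.** An algorithm $\mathcal A$ is *$\rho$-private* if it is $(\alpha,\alpha\rho^2)$-joint RDP for all $\alpha>1$. That is, whenever one of $D,D'$ is obtained from the other by emptying record $i$, the outputs to the other users satisfy $\mathrm D_\alpha(\mathcal A_{-i}(D)\,\|\,\mathcal A_{-i}(D'))\le\alpha\rho^2$.

This is the joint version of $\rho^2$-zero-concentrated privacy. Replacing a record takes two steps, so group privacy (Bun & Steinke, 2016, Proposition 1.9) gives
$$\mathrm{KL}(\mathcal A_i(D)\,\|\,\mathcal A_i(D'))\le4\rho^2\,\mathrm{dist}(D,D')^2\quad\text{if $D,D'$ agree on record $i$.}\tag{1}$$

### 2.4 Sum Protocols

**Definition 4.** A *sum protocol* on records $X_1,\dots,X_n$ produces a transcript $Y=(Y_0,\dots,Y_T)$, for any finite $T$. Here $Y_0$ is randomness independent of the data. In round $t$ the protocol chooses, as a function of $Y_{<t}$, one of the following steps.

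- **Gaussian step.** Choose maps $\phi_i$ into a Euclidean space and a rate $q\in(0,1]$. Publish $\sum_ib_i\phi_i(X_i)+g$, where $g$ is standard Gaussian and the $b_i$ are fresh, hidden Bernoulli($q$) variables. User $i$ is charged $q^2\|\phi_i(X_i)\|^2/2$.
- **Exponential step.** Choose a probability measure $\pi$ and scores $s_i(x,y)\in[0,\beta_i]$. Publish $y$ with $\pi$-density proportional to $\exp\sum_is_i(X_i,y)$. User $i$ is charged $\beta_i^2/8$.

The protocol has *budget* $\rho^2$ if no user's total charge ever exceeds $\rho^2$. Each $\widehat M_i$ is a function of $Y$ and $X_i$.

These are the usual Rényi charges (Bun & Steinke, 2016; Cesar & Rogers, 2021), with the full factor $q^2$ granted for subsampling. A user's embedding in DPALS depends only on her record and the transcript. Hence DPALS, including its initialization, is a sum protocol with budget $O(\rho^2)$.

## 3 Lower Bounds

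Let $\mathcal M_r$ be the class of rank-$r$, $2$-incoherent matrices with condition number at most $2$, entries in $[-1,1]$, and $\|M\|_F^2\ge nm/4$. Throughout this section assume
$$\rho\le1,\qquad \zeta\le\tfrac1{100},\qquad \tfrac{\log^2m}{m}\le p\le\tfrac12,\qquad n\ge r,\qquad m\ge Cr\log(2r).$$

**Theorem 1 (Sum protocols).** *Suppose a sum protocol with budget $\rho^2$ is $\zeta$-accurate on $\mathcal M_r$, and every step with $q<1$ has expected batch size $qn\ge r/p$. Then*
$$n\ge\frac{c\,r}{\rho}\sqrt{\frac{m\log(1/\zeta)}{p}}.$$

**Theorem 2 (All algorithms).** *If a $\rho$-private algorithm is $\zeta$-accurate on $\mathcal M_r$, then*
$$n\ge\frac{c\,r}{\rho}\Big(\sqrt m+\frac1p\Big)\sqrt{\log(1/\zeta)}.$$

**Remark 1.** Theorems 2 and 5 of Chien et al. require $\sqrt p\,n\ge\widetilde\Omega(\sqrt m/\rho)$, where $\rho\asymp\epsilon/\sqrt{\log(1/\delta)}$. Their Lemma 4 gives error $\widetilde O(\sqrt{m/p}/(\rho n))$. (The error displayed in their Theorem 2 has a further factor $\sqrt m$; we compare with the stronger rate.) By Theorem 1, no choice of clipping, weighting, initialization or iteration count improves this user requirement by more than logarithmic factors.

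**Remark 2.** Theorem 1 concerns the budget obtained by composition. It does not cover accounting that exploits hidden iterates, or batches smaller than $r/p$.

**Remark 3.** Theorem 2 is a group-privacy argument. For $p=r=1$ and a public output, the $\sqrt m$ term was noted by Singhal & Steinke (2021).

**Proof sketch.** Split the users into $r$ groups, each sharing one random row. An accurate user must learn $\Omega(m\log(1/\zeta))$ nats about her unobserved entries. Bounding this information by (1) gives Theorem 2. For Theorem 1 we use the next two lemmas, with $N\approx n/r$ and $d\approx np/r$. Appendix A has the full proofs.

**Lemma 3 (Information inequality).** *For any joint law of $X=(X_1,\dots,X_n)$, a sum protocol with budget $\rho^2$ and no subsampling satisfies $I(X;Y)\le2\rho\sum_i\sqrt{I(X_i;Y)}$.*

**Lemma 4 (Bounded overlap).** *Let $w_1,\dots,w_m$ be independent. Suppose $N$ records are functions of $w$, each $w_j$ enters at most $d$ of them, and the other records are constant. If a sum protocol has budget $\rho^2$ and $1/q-1\le\theta$ in all Gaussian steps, then $I(w;Y)\le4\rho^2N(d+\theta)$.*

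Conditioning on the transcript makes the $w_j$ dependent, so a single late round can be much more informative than the first. Lemma 3 shows that such a round must also reveal a lot about individual records, and Shearer's inequality (Chung et al., 1986) limits the total of these revelations. This accounting is modeled on dependence-balance bounds for channels with feedback (Hekstra & Willems, 1989).

## 4 Private Completion Without Sums

We encode the row space as a string that changes in few positions when a few users change. We then release random scalar features of the string.

### 4.1 Algorithm

Put $\nu=\mu^2r$ and assume, for a large enough $C$,
$$p\min(n,m)\ge C\nu^2\Lambda.\tag{2}$$
For a target error $\zeta\in(0,1)$, set
$$a=\frac1{4\nu},\quad t_0=\frac{a^2n}{2e^3},\quad\Delta=\frac{anp}{16},\quad K=\Big\lfloor\frac m{200\nu\Lambda}\Big\rfloor,\quad\tau=\frac{\zeta\sqrt p}{20m^3}.$$

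**Good pairs.** For $S\subseteq[n]$, let $H(S)=\{j:|\Omega^j\cap S|\ge anp\}$. Call $(M,\Omega)$ *good* if $M$ satisfies Assumption 1 and the following hold.

- **(G1)** For all $j$: $|\Omega^j|\le2np$ and $\sum_{i\in\Omega^j}U_iU_i^\top\succeq\frac p2\mathbf I$. For all $i$: $\sum_{j\in\Omega_i}V_jV_j^\top\succeq\frac p2\mathbf I$.
- **(G2)** $\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top\|\le p\sqrt{nm}/(8\nu)$.
- **(G3)** $|H(S)|\le4|S|/(anp)$ whenever $|S|\le2t_0$.

**Encoding.** Assign the items independently and uniformly to blocks $T_1,\dots,T_K$. If some block has more than $2m/K$ items, the algorithm stops with a default output. Otherwise define windows $Q_k=T_k\cup T_{k+1}$, with $T_{K+1}=\emptyset$.

An $r$-dimensional subspace of $\mathbb R^m$ is encoded by $K$ symbols. To get symbol $k$, restrict its vectors to the coordinates $Q_k$. Take an orthonormal basis of the resulting subspace by a rule that depends only on that subspace, such as Gram–Schmidt on the columns of its projector. Pad the basis with zeros to $r$ columns, and round each entry to the nearest multiple of $\tau$.

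The symbols fit in an alphabet $\mathcal Z$ with $\log|\mathcal Z|\le(4mr/K)\log(4/\tau)$. Write $x(M)\in\mathcal Z^K$ for the encoding of the row space of $M$.

**Features.** For a sign table $h\in\{\pm1\}^{[K]\times\mathcal Z}$, define
$$f_h(x)=\sin\Big(\frac1{\sqrt K}\sum_{k=1}^Kh(k,x_k)\Big),\qquad\lambda=2\max\Big\{\frac1{\Delta\sqrt K},\frac1{t_0}\Big\}.$$
For an arbitrary data set $D$, let
$$F_h(D)=\min_{(M',\Omega')\text{ good}}\Big[f_h(x(M'))+\lambda\,\mathrm{dist}\big(D,D(M',\Omega')\big)\Big].\tag{3}$$

> **Algorithm 1.** Let $R=\lceil100K\log(2K|\mathcal Z|(n+m)^{11})\rceil$.
>
> 1. Draw the blocks and independent uniform sign tables $h_1,\dots,h_R$.
> 2. Publish them, together with $y_u=F_{h_u}(D)+g_u$ for independent $g_u\sim\mathcal N(0,1)$.
> 3. For each $k$, let $\hat x_k$ maximize $\frac1R\sum_uh_u(k,z)\,y_u$ over $z\in\mathcal Z$.
> 4. Choose $W\in\mathbb R^{m\times r}$ with orthonormal columns whose span has encoding $\hat x$, and with $W_{T_k}^\top W_{T_k}\succeq\mathbf I/(2K)$ for all $k$. Use a default if none exists.
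> 5. Each user outputs the vector in the span of $W$ that best fits her ratings in least squares.

Equation (3) is McShane's Lipschitz extension, a standard tool in privacy (Blocki et al., 2013; Kasiviswanathan et al., 2013). Vector-valued functions need not extend without loss (Raskhodnikova & Smith, 2016), and the general extension theorem of Borgs et al. (2018) is for pure privacy. We therefore extend scalar features, chosen in the style of Rahimi & Recht (2007).

### 4.2 Computational Complexity

The minimum in (3) ranges over finitely many values and is semialgebraic in the ratings, so it is well defined and measurable. We know no polynomial-time implementation. Algorithm 1 serves to identify the optimal number of users.

### 4.3 Privacy Guarantee

**Theorem 5 (Privacy guarantee).** *Algorithm 1 is $\rho$-private whenever $\rho^2\ge R\lambda^2/2$.*

*Proof.* The blocks and tables are independent of the data. Given them, each $F_h$ is a minimum of $\lambda$-Lipschitz functions of $D$, so it has sensitivity at most $\lambda$ on all data sets. Step 2 is thus a Gaussian mechanism with squared $\ell_2$ sensitivity at most $R\lambda^2$, and is $(\alpha,\alpha R\lambda^2/2)$-RDP. Each user's output depends only on this release and her own record. ∎

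## 5 Recovery Guarantee

**Theorem 6 (Utility guarantee).** *Suppose (2) holds and*
$$n\ge\frac{C\nu^2\sqrt{r\log(m/\zeta)}}{\rho}\Big(\sqrt m+\frac{\sqrt\Lambda}{p}\Big).$$
*Then Algorithm 1 is $\rho$-private. Under Assumptions 1 and 2, with probability at least $1-(n+m)^{-10}$, it gives $\|\widehat M_i-M_i\|\le\zeta\|M_i\|$ for every user $i$.*

**Remark 4.** For fixed $r$ and $\mu\ge2$, Theorems 2 and 6 agree within a factor $O(\Lambda)$ wherever both apply. They agree within a constant when $\zeta\le1/m$ and $p\ge\sqrt{\Lambda/m}$.

**Remark 5.** Take $p=m^{-1/2}$ and constant $r,\mu,\rho,\zeta$. Algorithm 1 needs $O(\sqrt m\log m)$ users, while the protocols of Theorem 1 need $\Omega(m^{3/4})$. In particular, Lemmas 3 and 4 fail by a polynomial factor for general private mechanisms.

**Remark 6.** Above the threshold, the optimal error is $\exp(-\widetilde\Theta(\rho^2n^2\min\{1/m,p^2\}))$. So the tightness conjecture of Chien et al. (their Remark 5), read as a claim about all algorithms, fails under their assumptions and their Rényi guarantee. Theorem 1 gives a form of it that does hold.

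**Proof sketch.** Two good data sets at distance $t\le t_0$ have encodings that differ in at most $t/\Delta$ positions. The features are bounded, so more distant pairs cause no difficulty, and (3) leaves the features unchanged on good inputs. The noisy features then determine the encoding, and the encoding determines the row space. Appendix B has the full proofs.

**Lemma 7.** *Under (2) and Assumptions 1 and 2, with probability at least $1-(n+m)^{-11}$, the pair $(M,\Omega)$ is good, and every block satisfies $|T_k|\le2m/K$ and $V_{T_k}^\top V_{T_k}\succeq\mathbf I/(2K)$.*

**Lemma 8 (Few users control few items).** *Assume (2). Let $(M,\Omega)$ and $(M',\Omega')$ be good, with data sets at distance $t\le t_0$. Then there is a set $J$ of at most $8t/(anp)$ items such that the row spaces of $M$ and $M'$ have the same restriction to $[m]\setminus J$.*

**Lemma 9.** *Fix $x\in\mathcal Z^K$. If $y_u=f_{h_u}(x)+g_u$ for all $u$, then Step 3 returns $x$ with probability at least $1-(n+m)^{-11}$.*

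**Lemma 10.** *If $\hat x=x(M)$ and $W$ meets the conditions of Step 4, then $\|V-WP\|\le4m^3\tau$ for some $r\times r$ matrix $P$.*

## 6 Conclusion

For fixed rank, incoherence and condition number, the user requirement of DPALS is optimal up to logarithms among sum protocols. Rényi privacy itself permits polynomially fewer users, because changing the data on many items requires changing many users.

We leave open whether a polynomial-time algorithm attains $\sqrt m+1/p$, what the optimal dependence on $r$ and $\mu$ is, and how much of the gain survives noisy ratings.

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS 2016.
- Aliakbarpour, Bairaktari, Smith, Swanberg, Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374, 2024.
- Aminian, Bu, Toni, Rodrigues, Wornell. An exact characterization of the generalization error for the Gibbs algorithm. NeurIPS 2021.
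- Bhojanapalli, Jain. Universal matrix completion. ICML 2014.
- Blocki, Blum, Datta, Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.
- Borgs, Chayes, Smith, Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- Cesar, Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. ALT 2021.
- Chien, Jain, Krichene, Rendle, Song, Thakurta, Zhang. Private alternating least squares: Practical private matrix completion with tighter rates. arXiv:2107.09802, 2021.
- Chung, Graham, Frankl, Shearer. Some intersection theorems for ordered sets and graphs. JCTA, 1986.
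- Hekstra, Willems. Dependence balance bounds for single-output two-way channels. IEEE Trans. Inf. Theory, 1989.
- Jain, Thakkar, Thakurta. Differentially private matrix completion revisited. ICML 2018.
- Kasiviswanathan, Nissim, Raskhodnikova, Smith. Analyzing graphs with node differential privacy. TCC 2013.
- Kearns, Pai, Roth, Ullman. Mechanism design in large games: Incentives and privacy. ITCS 2014.
- Krichene, Jain, Song, Sundararajan, Thakurta, Zhang. Multi-task differential privacy under distribution skew. arXiv:2302.07975, 2023.
- Liu, Wang, Smola. Fast differentially private matrix factorization. RecSys 2015.
- McSherry, Mironov. Differentially private recommender systems. KDD 2009.
- Rahimi, Recht. Random features for large-scale kernel machines. NeurIPS 2007.
- Raskhodnikova, Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.
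- Recht. A simpler approach to matrix completion. JMLR, 2011.
- Singhal, Steinke. Privately learning subspaces. arXiv:2106.00001, 2021.
- Thakurta, Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT 2013.
- Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.

## A Proofs from Section 3

Both appendices use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) in the following form. Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $b$, with total mean $\gamma\mathbf I$. For $0<\delta<1$, all its eigenvalues lie in $(1\pm\delta)\gamma$ except with probability $2re^{-\delta^2\gamma/(3b)}$.

### A.1 Proof of Lemma 3

**Claim 11.** *Let $X$ have any law, let $Y$ be the output of one step, and let $c_i$ be the expected charge to user $i$. An exponential step satisfies*
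$$I(X;Y)\le2\sum_i\sqrt{c_i\,I(X_i;Y)}.$$
*A Gaussian step with $q=1$ and $\|\sum_i\phi_i(X_i)\|\le1$ almost surely satisfies the same bound with $\sqrt2$ in place of $2$.*

*Proof.* For the exponential step we use a symmetrization familiar from the analysis of Gibbs algorithms (Aminian et al., 2021). Write the density as $P(y\mid x)=\exp(\sum_is_i(x_i,y)-\psi(x))$. Let $X'$ be a copy of $X$ independent of $(X,Y)$. By Jensen's inequality, $\log P(y)\ge\mathbb E\log P(y\mid X')$. The terms in $\psi$ cancel in expectation, so
$$I(X;Y)\le\mathbb E\log\frac{P(Y\mid X)}{P(Y\mid X')}=\sum_i\big[\mathbb Es_i(X_i,Y)-\mathbb Es_i(X_i',Y)\big].$$
By Pinsker's inequality, term $i$ is at most $\beta_i\sqrt{I(X_i;Y)/2}=2\sqrt{c_iI(X_i;Y)}$.

For the Gaussian step, let $\Phi=\sum_i\phi_i(X_i)$ and $G_i=\mathbb E[\Phi\mid X_i]-\mathbb E\Phi$. Using $\mathcal N(\mathbb E\Phi,\mathbf I)$ as a reference law for $Y$,
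$$I(X;Y)\le\tfrac12\mathbb E\|\Phi-\mathbb E\Phi\|^2=\tfrac12\sum_i\mathbb E\langle\phi_i(X_i),G_i\rangle\le\tfrac12\sum_i\sqrt{2c_i\,\mathbb E\|G_i\|^2}.$$
Since $\|\Phi\|\le1$, Hoeffding's lemma gives $\log\mathbb Ee^{\langle v,Y-\mathbb EY\rangle}\le\|v\|^2$ for every $v$. For each value of $X_i$, the Donsker–Varadhan inequality with $v=G_i/2$ then gives
$$\mathrm{KL}(P_{Y\mid X_i}\|P_Y)\ge\langle v,G_i\rangle-\|v\|^2=\|G_i\|^2/4.$$
Hence $\mathbb E\|G_i\|^2\le4I(X_i;Y)$, and the claim follows. ∎

Let $\ell=\lceil4\rho^2n^2\rceil$. Replace each Gaussian step by $\ell$ steps with maps $\phi_i/\sqrt\ell$. The sum of their outputs, divided by $\sqrt\ell$, serves as the original output. Their deviations from their average are independent of the data and of the original transcript. So the total charges, $I(X;Y)$ and each $I(X_i;Y)$ are unchanged. The budget forces $\|\phi_i(X_i)\|\le\sqrt2\rho$, so the new steps meet the norm condition of Claim 11.

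Apply Claim 11 to the law of $X$ given $Y_{<t}$, and average over $Y_{<t}$ using Cauchy–Schwarz. With $c_{ti}$ the expected charge in step $t$,
$$I(X;Y_t\mid Y_{<t})\le2\sum_i\sqrt{c_{ti}\,I(X_i;Y_t\mid Y_{<t})}.\tag{4}$$
Sum over $t$ and apply Cauchy–Schwarz again. The chain rule and $\sum_tc_{ti}\le\rho^2$ give the lemma. ∎

### A.2 Proof of Lemma 4

We first enlarge the transcript, which can only increase $I(w;Y)$. In each step with $q<1$, publish in turn
$$Y'=\sqrt2\,q\sum_i\phi_i(X_i)+g',\qquad Y''=\sqrt2\sum_i(b_i-q)\phi_i(X_i)+g'',$$
with independent standard Gaussians $g',g''$. The original output is $(Y'+Y'')/\sqrt2$.

The release $Y'$ is a Gaussian step without subsampling, with twice the original charge and maps of norm at most $2\rho$. Split it into $\ell$ steps as above. Since the Gaussian constant in Claim 11 is $\sqrt2$, these steps satisfy (4) with the original charge divided among them.

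In $Y''$, the constant records contribute noise that is independent of $X$ given the past, and removing it can only increase the information. Condition on the past, use $\mathcal N(0,\mathbf I)$ as the reference law, and sum over the $N$ non-constant records. The information in $Y''$ is at most
$$\mathbb E\Big\|\sum_i(b_i-q)\phi_i(X_i)\Big\|^2=q(1-q)\sum_i\mathbb E\|\phi_i(X_i)\|^2.$$
This is at most $2\theta$ times their expected charge in this step. Therefore the enlarged transcript satisfies
$$I(X;Y)\le2\rho\sum_i\sqrt{I(X_i;Y)}+2\theta N\rho^2.\tag{5}$$

Put $\mathcal I=I(X;Y)=I(w;Y)$. It is finite, since each of finitely many steps carries bounded information. Suppose $X_i$ is a function of $w_{A_i}$. By the chain rule and independence,
$$I(X_i;Y)\le\sum_{j\in A_i}I(w_j;Y\mid w_{A_i\cap[j-1]})\le\sum_{j\in A_i}I(w_j;Y\mid w_{<j}).$$
Summing over $i$ gives Shearer's inequality, $\sum_iI(X_i;Y)\le d\,\mathcal I$. At most $N$ terms are nonzero, so (5) yields
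$$\mathcal I\le2\rho\sqrt{Nd\,\mathcal I}+2\theta N\rho^2\le\tfrac12\mathcal I+2\rho^2Nd+2\theta N\rho^2.$$
Rearranging proves the lemma. ∎

### A.3 Proof of Theorems 1 and 2

**The instance.** Let $L=\log(1/\zeta)$. Split the users into $r$ groups of size $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$, with membership matrix $G\in\{0,1\}^{n\times r}$. Let $\Xi\in\mathbb R^{r\times m}$ have independent entries uniform on $[-1,1]$, and put $M=G\Xi$.

By the matrix Chernoff bound, $\frac m4\mathbf I\preceq\Xi\Xi^\top\preceq\frac m2\mathbf I$ with probability at least $0.99$. On this event:

- $\|U_i\|^2$ is the reciprocal of a group size, so it is at most $2r/n$.
- $\|V_j\|^2\le r\|(\Xi\Xi^\top)^{-1}\|\le4r/m$.
- Both $G$ and $\Xi$ have condition number at most $\sqrt2$, and $\|M\|_F^2\ge nm/4$.

Thus $M\in\mathcal M_r$.

**Accuracy requires information.** If $\|\widehat M-M\|_F^2\le\zeta^2nm$, then at least three quarters of the users satisfy the event $\mathcal E_i=\{\|\widehat M_i-M_i\|\le2\zeta\sqrt m\}$. So some user $i$ has $\Pr(\mathcal E_i)\ge0.99\cdot\frac23\cdot\frac34>0.49$. Fix her.

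Let $w$ be her row of $\Xi$, and let $\xi=(w_j)_{j\notin\Omega_i}$ be its $m'$ unobserved entries. Let $\mathcal J$ be the mutual information between $\xi$ and $\widehat M_i$, conditional on $\Omega$ and on all other entries of $\Xi$.

We have $m'\ge m/4$ except with probability $e^{-m/8}\le0.01$. A ball of radius $s$ in $\mathbb R^{m'}$ has volume at most $(s\sqrt{2\pi e/m'})^{m'}$. So when $m'\ge m/4$, the product of the conditional laws of $\xi$ and $\widehat M_i$ gives $\mathcal E_i$ probability at most $(9\zeta)^{m'}\le\zeta^{m/8}$.

Apply the inequality $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$ conditionally, and average. This gives
$$\mathcal J\ge0.48\,mL/8-\log2\ge mL/20.\tag{6}$$

Let $N\in[n/(2r),2n/r]$ be the size of her group, and let $d_j\sim\mathrm{Bin}(N,p)$ count its members who rate item $j$.

**Theorem 2.** Mutual information is at most the largest KL divergence between two conditional laws of the output. Changing $\xi$ changes at most $N$ records, none of them hers. So (1) gives $\mathcal J\le4\rho^2N^2$, and (6) gives $N\ge c\sqrt{mL}/\rho$.

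Next, by the chain rule and independence, $\mathcal J$ is at most the expected sum, over $j\notin\Omega_i$, of the information about $w_j$ given all other entries. Changing such a $w_j$ changes $d_j$ records, none of them hers. So
$$\mathcal J\le4\rho^2\sum_j\mathbb Ed_j^2\le4\rho^2m\big((Np)^2+Np\big).$$
Since $\sqrt L/\rho\ge1$, (6) gives $Np\ge c\sqrt L/\rho$. The two bounds and $n\ge rN/2$ prove Theorem 2.

**Theorem 1.** Condition on $\Omega$ and the other rows of $\Xi$. Then $\widehat M_i$ is a function of $Y$ and $w_{\Omega_i}$, and $I(\xi;Y\mid w_{\Omega_i})\le I(w;Y)$. Lemma 4 applies with $d=\max_jd_j$ and $\theta=np/r\le2Np$. By Jensen's inequality,
$$\mathbb E\max_jd_j\le\log(m\,\mathbb Ee^{d_1})\le\log m+2Np.$$
Together with (6), this gives
$$mL/20\le4\rho^2N(4Np+\log m).$$
So either $N\ge c\sqrt{mL/p}/\rho$ or $N\ge c\,mL/(\rho^2\log m)$. The second case implies the first, because $mp\ge\log^2m$ and $\sqrt L/\rho\ge1$. Finally, use $n\ge rN/2$. ∎

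## B Proofs from Section 5

### B.1 Proof of Lemma 7

Apply the matrix Chernoff bound with $\delta=1/2$, in dimension one for the counts. Each condition in (G1) fails with probability at most $2re^{-p\min(n,m)/(12\nu)}$. Each block condition fails with probability at most $2re^{-m/(12K\nu)}\le2r(n+m)^{-16}$.

For (G2), the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
$$\Pr\big(\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top\|\ge s\big)\le(n+m)\exp\Big(-\frac{s^2/2}{p\max(n,m)+s/3}\Big).$$
At $s=p\sqrt{nm}/(8\nu)$, this is at most $(n+m)e^{-p\min(n,m)/(200\nu^2)}$.

For (G3), fix $1\le t\le2t_0$. Put $s=\lceil4t/(anp)\rceil$ and $z=anps\ge4t$. A violation with $|S|=t$ yields a $t\times s$ rectangle containing at least $z$ observations. A fixed rectangle does so with probability at most
$$\Big(\frac{etsp}{z}\Big)^z=\Big(\frac{et}{an}\Big)^z\le\Big(\frac t{en}\Big)^{z/2},$$
where the last step uses $t\le a^2n/e^3$. There are at most $(en/t)^tm^s$ rectangles. Since $z/4\ge t$, the union has probability at most $m^se^{-z/4}=(me^{-anp/4})^s$.

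By (2), all these failure probabilities sum to at most $(n+m)^{-11}$. ∎

### B.2 Proof of Lemma 8

**Removing users and items.** Define $H$ using $\Omega$. Start with $S$ equal to the $t$ users whose records differ. While some user outside $S$ has at least $amp$ ratings in $H(S)$, add her to $S$. The set $H(S)$ only grows.

If $t=0$, nobody is added. If $t\ge1$, suppose that $t$ users have been added, so $|S|=2t$. Counting the observations in the columns $H(S)$, and using (G1) and (G3),
$$t\cdot amp\le2np\,|H(S)|\le16t/a.$$
This gives $mp\le256\nu^2$, contradicting (2). So the process stops with $|S|\le2t$, and $J=H(S)$ has at most $8t/(anp)$ items.

Each remaining item has lost fewer than $anp$ raters. Each remaining user has lost fewer than $amp$ ratings and has $\Omega_i=\Omega_i'$. Write $M'=U'\Sigma'V'^\top$. By (G1), incoherence and $a\nu=1/4$,
$$\sum_{i\in\Omega^j\setminus S}U_iU_i^\top\succeq\frac p4\mathbf I\quad(j\notin J),\qquad\sum_{j\in\Omega_i\setminus J}V_j'V_j'^\top\succeq\frac p4\mathbf I\quad(i\notin S).\tag{7}$$

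**The remaining submatrices agree.** From now on, restrict all matrices and sums to $i\notin S$ and $j\notin J$. The difference $E=M-M'$ vanishes on $\Omega$. Let $\Pi$ project onto the column span of the restricted $U$. Since $(\mathbf I-\Pi)E=-(\mathbf I-\Pi)U'\Sigma'V'^\top$, we can write
$$E=UA^\top+BV'^\top,\qquad U^\top B=0.$$
Expanding the square and using (7),
$$0=\sum_{(i,j)\in\Omega}E_{ij}^2\ge\frac p4\|A\|_F^2+\frac p4\|B\|_F^2+2\sum_{(i,j)\in\Omega}\langle U_i,A_j\rangle\langle B_i,V_j'\rangle.\tag{8}$$

We bound the last sum by a spectral argument, as in Bhojanapalli & Jain (2014). The same sum over all remaining pairs is zero, because $U^\top B=0$. So it equals
$$\sum_{i,j}\big((\mathbf 1_\Omega)_{ij}-p\big)\langle U_i\otimes B_i,\;A_j\otimes V_j'\rangle.$$
Passing to a submatrix does not increase the spectral norm. By (G2) and incoherence, the absolute value is therefore at most
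$$\frac{p\sqrt{nm}}{8\nu}\cdot\sqrt{\frac\nu n}\,\|B\|_F\cdot\sqrt{\frac\nu m}\,\|A\|_F=\frac p8\|A\|_F\|B\|_F.$$
Now (8) forces $A=0$ and $B=0$, so $E=0$.

Finally, $|S|\nu/n<1$, so the restricted $U$ and $U'$ still have rank $r$. The row space of the common submatrix is therefore the restriction to $[m]\setminus J$ of each original row space. ∎

### B.3 Proof of Lemma 9

Let $\omega=K^{-1/2}$. If $z\ne x_k$, then $h(k,z)$ is independent of $f_h(x)$, so $\mathbb E[h(k,z)f_h(x)]=0$. If $z=x_k$, the addition formula for the sine gives
$$\mathbb E[h(k,x_k)f_h(x)]=\sin\omega\,(\cos\omega)^{K-1}\ge\frac{5\omega}6\Big(1-\frac{(K-1)\omega^2}2\Big)>0.4\,\omega.$$

Each $h_u(k,z)y_u$ is a variable in $[-1,1]$ plus an independent standard Gaussian, so it is subgaussian with variance proxy $2$. The average over $u$ deviates from its mean by $0.2\,\omega$ or more with probability at most $2e^{-R/(100K)}$. A union bound over the $K|\mathcal Z|$ pairs $(k,z)$ completes the proof. ∎

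### B.4 Proof of Lemma 10

Let $B_k$ and $B_k'$ be the padded bases for the spans of $V_{Q_k}$ and $W_{Q_k}$. They round to the same matrix, so $\|B_k-B_k'\|\le\eta:=m\tau$.

We have $V_{Q_k}=B_k(B_k^\top V_{Q_k})$, and the second factor has norm at most $1$. Replacing the first factor by $B_k'$ gives a matrix of the form $W_{Q_k}P_k$, with
$$\|V_{Q_k}-W_{Q_k}P_k\|\le\eta.$$

Consecutive windows share the block $T_{k+1}$, so $\|W_{T_{k+1}}(P_{k+1}-P_k)\|\le2\eta$. The condition in Step 4 then gives $\|P_{k+1}-P_k\|\le3\eta\sqrt K$. Summing these differences shows that $\|V_{T_k}-W_{T_k}P_1\|\le4\eta K^{3/2}$ for every $k$. Stacking the $K$ blocks gives $\|V-WP_1\|\le4\eta K^2\le4m^3\tau$. ∎

### B.5 Proof of Theorem 6

**Privacy.** By (2), $p\ge1/m$ and $m/K=\Theta(\nu\Lambda)$. So $\log(4/\tau)=O(\log(m/\zeta))$ and $R=O(mr\log(m/\zeta))$. Therefore
$$\frac{R\lambda^2}2=O\Big(r\log\frac m\zeta\cdot\Big[\frac{\nu^3\Lambda}{n^2p^2}+\frac{\nu^4m}{n^2}\Big]\Big).$$
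This is at most $\rho^2$ by the assumption on $n$, and Theorem 5 applies.

**The features are unchanged.** Fix $\Omega$ and the blocks in the event of Lemma 7, and let $D=D(M,\Omega)$. Take any good pair $(M',\Omega')$ whose data set is at distance $t$ from $D$.

If $t\ge t_0$, then $|f_h(x(M))-f_h(x(M'))|\le2\le\lambda t$.

If $t<t_0$, apply Lemma 8. Only windows that meet $J$ can have different symbols, and each item lies in at most two windows. So the encodings differ in at most $2|J|\le t/\Delta$ positions, and
$$|f_h(x(M))-f_h(x(M'))|\le\frac{2t}{\Delta\sqrt K}\le\lambda t.$$

Thus $(M,\Omega)$ attains the minimum in (3), and $F_h(D)=f_h(x(M))$ for every $h$.

**Recovery.** By Lemma 9, $\hat x=x(M)$ except with probability $(n+m)^{-11}$. In that case $V$ meets the conditions of Step 4, so a valid $W$ is found. Lemma 10 gives $\widetilde W=WP$ with $\|V-\widetilde W\|\le\zeta\sqrt p/5$.

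In particular, $\widetilde W$ has rank $r$, has the same span as $W$, and satisfies $\|\widetilde W\|\le6/5$. By (G1), the least singular value of $\widetilde W_{\Omega_i}$ is at least $\sqrt{p/2}-\sqrt p/5\ge\sqrt p/2$.

Write $M_i=Vv=\widetilde Wv+e$, where $\|v\|=\|M_i\|$ and $\|e\|\le\zeta\sqrt p\,\|M_i\|/5$. The least-squares fit satisfies $\widehat M_i-M_i=\widetilde W(\widetilde W_{\Omega_i})^+e_{\Omega_i}-e$, so
$$\|\widehat M_i-M_i\|\le\Big(\frac{12}{5\sqrt p}+1\Big)\|e\|\le\zeta\|M_i\|.$$
The total failure probability is at most $2(n+m)^{-11}\le(n+m)^{-10}$. ∎
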